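\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title{Optimal Oracle Inequalities for Two-Stage Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing analyses of the TS-MKL framework need order $1/\epsilon_1^3$ or $1/\epsilon_1^2$ samples to learn a kernel whose hinge loss exceeds the risk of an oracle combination by at most $\epsilon_1$. We show that order $1/\epsilon_1$ samples suffice, whatever the risk of the oracle, and that the margin need not depend on $\epsilon_1$. When there are many base kernels, we prove matching lower bounds on the number of samples and show that the margin is optimal.
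\end{abstract}

\section{Introduction}
The TS-MKL framework of Kumar \emph{et al.} \cite{two-stage} learns a kernel by solving a classification problem on pairs of examples. We are given $p\ge3$ positive semidefinite kernels $K_1,\ldots,K_p$ on a domain $\X$, with $K_i(x,x)\le\kappa_i^2$, and independent samples $z=(x,y)$ from a distribution $\D$ on $\X\times\{\pm1\}$. We seek a combination $K_\mu=\sum_i\mu_iK_i$ with $\mu\ge0$. Write $\kappa=(\kappa_1^2,\ldots,\kappa_p^2)$.

Following \cite{sim,two-stage}, a kernel with feature map $\Phi$ is \emph{$(\tau,\gamma)$-kernel good} if some $w$ with $\norm w\le1/\gamma$ has $\E[1-y\ip w{\Phi(x)}]_+\le\tau$. Scaling a kernel changes its margin, so we measure all margins for the normalized kernel $\bar K_\mu=K_\mu/\ip\mu\kappa$. The risk of a combination is
\[
\RR(\mu)=\E_{z,z'\sim\D}\,[1-yy'K_\mu(x,x')]_+ .
\]
The \emph{oracle assumption}, with parameters $\epsilon_o\in[0,1)$ and $B\ge1$, is that\footnote{Since $\RR(\mu)\ge1-\ip\mu\kappa$, requiring $B\ge1$ costs at most a factor of two in $B$ when $\epsilon_o\le1/2$.}
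\begin{equation}\label{eq:oracle}
\text{some }\mu_o\ge0\text{ satisfies }\RR(\mu_o)\le\epsilon_o\text{ and }\ip{\mu_o}\kappa\le B.
\end{equation}
By Jensen's inequality, $\bar K_{\mu_o}$ is then $(\epsilon_o,1/B)$-kernel good \cite[Lemma 3.2]{two-stage}.

Kar \cite[Theorem 6]{kar} proved an oracle inequality in this setting. With $A=\norm{\mu_o}_2\norm\kappa_2$, the $L_2$ regularized estimator finds an $(\epsilon_o+\epsilon_1,\sqrt{\epsilon_1/3}/A)$-good kernel from $O(A^2\log(1/\delta)/\epsilon_1^3)$ samples, with probability $1-\delta$. A sparse version has margin proportional to $\epsilon_1$ \cite[Theorem 9]{kar}. Later bounds for pairwise learning, obtained from online-to-batch conversion \cite{online-pairwise} and from stability \cite{lei}, give excess risk of order $n^{-1/2}$ up to logarithms. The logarithm in the general uniform stability bound has since been removed \cite{logfree}. The one-stage bounds of \cite{cortes} are also of order $n^{-1/2}$. Combined with Jensen's inequality, all of these need order $1/\epsilon_1^2$ samples. Optimistic rates for smoothed losses \cite{smooth} reach $1/\epsilon_1$ only if $\epsilon_o=O(\epsilon_1)$.

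We show (Theorem~\ref{thm:main}) that for every $\epsilon_o$ one can find an $\br{\epsilon_o+\epsilon_1,\frac{8}{9B}}$-good kernel from
\[
O\br{\frac{B^2\log p+B\log(2/\delta)}{\epsilon_1}}
\]
samples. For the estimator of \cite{two-stage,kar} itself, Theorem~\ref{thm:erm} replaces $1/\epsilon_1^3$ by $1/(\epsilon_o+\epsilon_1)$ and removes $\sqrt{\epsilon_1}$ from the margin, when $\epsilon_o+\epsilon_1\le1/2$. More generally, for large $p$ we determine the cost of reaching a target loss $\tau$, outside arbitrarily narrow windows around two thresholds (Theorem~\ref{thm:minimax}):
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
target loss & optimal number of samples & optimal margin\\\hline
$\tau<1-\sqrt{1-\epsilon_o}$ & unattainable & \\
$1-\sqrt{1-\epsilon_o}<\tau<\sqrt{\epsilon_o}$ & $\Theta\big((B^2\log p+B\log\frac1\delta)/\tau\big)$ & $\Theta(1/B)$\\
$\sqrt{\epsilon_o}<\tau<1$ & $\Theta\big((B\log p+\sqrt B\log\frac1\delta)/\tau\big)$ & $\Theta(1/\sqrt B)$
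\end{tabular}
\end{center}

The gain comes from replacing Jensen's inequality with a sharp conversion. The closest such result we know is the square-root identity of Bao \emph{et al.} \cite{bao} between the pairwise and pointwise $0$--$1$ errors of a product similarity $h(x)h(x')$. Our conversion applies to arbitrary kernels under the hinge loss, and it controls the margin.

\section{From Good Combinations to \emph{Good} Kernels}
Jensen's inequality tests a single predictor, the mean $\E[y\Phi(x)]$. Duality lets us test the best predictor of a given norm.

\begin{thm}\label{thm:convert}
Let $\mu\ge0$ satisfy $\RR(\mu)\le\epsilon<1$ and $\ip\mu\kappa\le B$, where $B\ge1$. Then $\bar K_\mu$ is
\begin{enumerate}
\item[(a)] $\br{1-\sqrt{1-\epsilon},\,1/B}$-kernel good, and
\item[(b)] $\big(\sqrt\epsilon,\,1/\sqrt B\big)$-kernel good.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Phi$ be the feature map of $K_\mu$ and $\Psi=y\Phi(x)$, so that $\norm\Psi\le\sqrt B$. Passing from $K_\mu$ to $\bar K_\mu$ multiplies the norm of a predictor by at most $\sqrt B$. It therefore suffices to bound
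\[
L_W:=\min_{\norm w\le W}\E[1-\ip w\Psi]_+=\sup_{\alpha}\big\{\E\alpha-W\norm{\E[\alpha\Psi]}\big\}
\]
for $W=\sqrt B$ and for $W=1$. The supremum is over measurable functions $\alpha(z)\in[0,1]$. The equality follows from $[s]_+=\max_{\alpha\in[0,1]}\alpha s$ and the minimax theorem, the ball being weakly compact.

Fix $\alpha$ and put $a=\E\alpha$, $u=\E[\alpha\Psi]$, $v=\E[(1-\alpha)\Psi]$ and $d=a-W\norm u$. We may assume $d\ge0$. Since $W\ge1$, we have $\norm u\le a-d$. Also $\norm v\le(1-a)\sqrt B$. For any weight $\omega(z,z')\in[0,1]$,
\[
\epsilon\ge\E\big[\omega(z,z')(1-\ip{\Psi(z)}{\Psi(z')})\big].
\]
For (b), choose $\omega=\alpha(z)\alpha(z')$. As $a\ge d$, we get
\[
\epsilon\ge a^2-\norm u^2\ge a^2-(a-d)^2\ge d^2 .
\]
For (a), choose $\omega=1-(1-\alpha(z))(1-\alpha(z'))$. With $W=\sqrt B$ we get
\[
\epsilon\ge a^2-\norm u^2+2\big(a(1-a)-\ip uv\big)\ge a^2-(a-d)^2+2(1-a)d=2d-d^2 .
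\]
Since $d\le1$, this gives $d\le1-\sqrt{1-\epsilon}$.
\end{proof}

Part (a) keeps the margin given by Jensen's inequality and roughly halves the loss. To reach loss $\tau\ge\epsilon_o$ we thus need only a combination of risk $2\tau-\tau^2$. This is a multiplicative approximation to the oracle, which takes far fewer samples than an additive one. Section~\ref{sec:lower} shows that both loss thresholds in the theorem are sharp.

\section{Guarantees for the Regularized TS-MKL Estimator}\label{sec:erm}
Write $\ell(\mu,z,z')=[1-yy'K_\mu(x,x')]_+$ and $\hat\RR_n(\mu)=\binom n2^{-1}\sum_{i<j\le n}\ell(\mu,z_i,z_j)$. We study
\[
\hat\mu=\arg\min_{\mu\ge0}J(\mu),\qquad J(\mu)=\frac\lambda2N(\mu)^2+\hat\RR_n(\mu).
\]
Here $N$ is a norm such that $N(\mu)\ge\sum_i|\mu_i|\kappa_i^2$ and $\frac12N^2$ is $(1/\sigma)$-strongly convex with respect to $N$, for some $\sigma\ge1$. The choice $N(\mu)=\norm\kappa_2\norm\mu_2$, with $\sigma=1$, gives the estimator of \cite{two-stage,kar} after rescaling $\lambda$. The analysis has two steps.
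\begin{enumerate}
\item We bound the moments of the risk of $\hat\mu$ at a slightly reduced margin.
\item We turn these bounds into an oracle inequality using Theorem~\ref{thm:convert}.
\end{enumerate}

\subsection{Step 1}
Define $\RR_\beta(\mu)=\E[1-\beta-yy'K_\mu(x,x')]_+$. We use the stability of regularized minimizers \cite{stability} in a leave-$2k$-out form of the classical leave-one-out argument (see, for example, \cite{zhang}). The perturbation is absorbed by the margin, so no term of order $n^{-1/2}$ appears.

\begin{thm}\label{thm:moments}
Let $\mu_o\ge0$ satisfy $\RR(\mu_o)\le\epsilon_o$ and $N(\mu_o)\le A$, where $A\ge1$. For integers $n\ge2$ and $k\ge1$, put $\rho=\binom{n+2k}2/\binom n2$ and $\beta=(\rho-1)\sigma/\lambda$. Then both $\RR_\beta(\hat\mu)$ and $\frac\lambda2N(\hat\mu)^2$ have $L_k$ norm at most
\[
V:=\frac\lambda2A^2+\rho\br{\epsilon_o+\frac{4Ak}n}.
\]
\end{thm}
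\begin{proof}
Extend the sample to $m=n+2k$ independent points, and let $\mu'$ minimize $J'=\frac\lambda2N^2+\rho\hat\RR_m$ over $\mu\ge0$. The difference $J'-J$ is a sum of hinge losses of total weight $\rho-1$. It is therefore nonnegative and $(\rho-1)$-Lipschitz with respect to $N$. By strong convexity,
\[
\frac\lambda\sigma N(\hat\mu-\mu')^2\le J(\mu')-J(\hat\mu)+J'(\hat\mu)-J'(\mu')\le(\rho-1)N(\hat\mu-\mu').
\]
Hence $|K_{\hat\mu}-K_{\mu'}|\le N(\hat\mu-\mu')\le\beta$ everywhere. The new points form $k$ independent test pairs for $\hat\mu$, so
\[
\E\big[\RR_\beta(\hat\mu)^k\big]\le\E\prod_{j=1}^k\ell(\mu',z_{n+2j-1},z_{n+2j}).
\]
The vector $\mu'$ is a symmetric function of all $m$ points. We may thus average the right side over all ordered choices of $2k$ distinct indices, of which there are at least $(n(n-1))^k$. Adding the nonnegative terms in which different pairs share an index gives
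\[
\E\big[\RR_\beta(\hat\mu)^k\big]\le\E\Big[\Big(\frac1{n(n-1)}\sum_{i\ne j\le m}\ell(\mu',z_i,z_j)\Big)^k\Big]=\E\big[(\rho\hat\RR_m(\mu'))^k\big]\le\E\big[J'(\mu_o)^k\big].
\]
We also have $\frac\lambda2N(\hat\mu)^2\le J(\mu_o)\le J'(\mu_o)$. It remains to show that $\norm{J'(\mu_o)}_{L_k}\le V$.

By Hoeffding's representation \cite{hoeffding}, $\hat\RR_m(\mu_o)$ is an average of variables distributed as $\frac1h\sum_{i\le h}X_i$. Here $h=\lfloor m/2\rfloor\ge n/2$, and the $X_i$ are independent, lie in $[0,2A]$ and have mean at most $\epsilon_o$. Expand $\E(\sum_iX_i)^k$ one factor at a time. Indices not yet used contribute a total factor of at most $h\epsilon_o$, and each of the at most $k$ used indices contributes at most $2A$. So $\E(\sum_iX_i)^k\le(h\epsilon_o+2Ak)^k$. The triangle inequality in $L_k$ completes the proof.
\end{proof}

\subsection{Step 2}
\begin{thm}\label{thm:erm}
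Let $\mu_o$ and $A$ be as in Theorem~\ref{thm:moments}, and let $\tau,\delta\in(0,1)$ with $\tau\ge\epsilon_o$. Suppose that
\[
\lambda=\frac{\tau(1-\tau)}{4A^2},\qquad n\ge\frac{4608\,\sigma A^2\log(2/\delta)}{\tau(1-\tau)^3}.
\]
Then, with probability at least $1-\delta$, the kernel $\bar K_{\hat\mu}$ is $\big(\tau,\frac{\sqrt{1-\tau}}{5A}\big)$-kernel good.
\end{thm}
\begin{proof}
Put $\zeta=(1-\tau)/8$, so that $\lambda=2\zeta\tau/A^2$. Let $k=\lceil2\log(2/\delta)/\zeta\rceil\le3\log(2/\delta)/\zeta$. The hypothesis gives $n\ge3k\sigma A^2/(\zeta^2\tau)\ge192k$. Consequently
\[
\rho-1=\frac{2k(2n+2k-1)}{n(n-1)}\le\frac{5k}n\le\zeta,\qquad\beta\le\frac{5k\sigma A^2}{2\zeta\tau n}\le\zeta,\qquad\frac{4Ak}n\le\zeta\tau .
\]
Thus $V\le\zeta\tau+(1+\zeta)^2\tau\le(1+\zeta)^3\tau$. By Markov's inequality, both variables in Theorem~\ref{thm:moments} are at most $(1+\zeta)^4\tau$, except with probability $2(1+\zeta)^{-k}\le\delta$. On this event, since $\zeta\le1/8$, the vector $\mu^+=\hat\mu/(1-\beta)$ satisfies
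\[
\RR(\mu^+)=\frac{\RR_\beta(\hat\mu)}{1-\beta}\le\frac{(1+\zeta)^4}{1-\zeta}\,\tau\le(1+8\zeta)\tau=2\tau-\tau^2,
\qquad
\ip{\mu^+}\kappa^2\le\frac{(1+\zeta)^4A^2}{\zeta(1-\zeta)^2}\le\frac{25A^2}{1-\tau}.
\]
As $\bar K_{\mu^+}=\bar K_{\hat\mu}$, the claim follows from Theorem~\ref{thm:convert}(a).
\end{proof}

For $L_2$ regularization and $\tau=\epsilon_o+\epsilon_1\le1/2$, we obtain margin at least $1/(8A)$ from $O(A^2\log(2/\delta)/(\epsilon_o+\epsilon_1))$ samples. If $\epsilon_o>0$, we may even take $\epsilon_1=0$.

\section{Competing with Sparse Kernel Combinations}\label{sec:sparse}
For a sparse oracle, $\norm{\mu_o}_2\norm\kappa_2$ can exceed $\ip{\mu_o}\kappa$ by a factor of $\sqrt p$. Let $q=1+1/\log p$, so that $\norm\cdot_q\le\norm\cdot_1\le e\norm\cdot_q$ on $\R^p$. On any $L_q$ space, $\frac12\norm\cdot_q^2$ is $(q-1)$-strongly convex with respect to $\norm\cdot_q$ \cite{bcl}. Theorem~\ref{thm:erm} therefore applies to $N(\mu)=e\norm{(\mu_i\kappa_i^2)_i}_q$ with $\sigma=\log p$ and $A=eB$. For $\epsilon_o\le\tau\le1/2$, it gives margin $\Omega(1/B)$ from $O(B^2\log p\log(2/\delta)/\tau)$ samples.

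To get the optimal dependence on $\delta$, and to use Theorem~\ref{thm:convert}(b), we work with single examples. Let $\Phi_i$ be the feature map of $K_i$ and let $\psi(z)=(y\Phi_i(x)/\kappa_i)_{i\le p}$, whose blocks have norm at most one. For $w=(w_1,\ldots,w_p)$ in the direct sum of the feature spaces, write
\[
L(w)=\E[1-\ip w{\psi(z)}]_+,\qquad\norm w_r=\Big(\sum_i\norm{w_i}^r\Big)^{1/r}.
\]
The weights $\nu_i=\mu_i\kappa_i^2/\ip\mu\kappa$ sum to one, and $\bar K_\mu$ has feature map $(\sqrt{\nu_i}\,\Phi_i/\kappa_i)_i$. Hence, with $0/0=0$,
\begin{equation}\label{eq:group}
\bar K_\mu\text{ is }(\tau,1/M)\text{-kernel good}\iff\text{some }w\text{ has }L(w)\le\tau\text{ and }\sum_i\frac{\norm{w_i}^2}{\nu_i}\le M^2 .
\end{equation}
By Cauchy--Schwarz, the last sum is at least $\norm w_1^2$, with equality when $\nu_i=\norm{w_i}/\norm w_1$. This is the familiar block norm formulation of multiple kernel learning \cite{bach}.

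Set $F(w)=\frac{e^2\log p}2\norm w_q^2\le4\norm w_1^2\log p$. Hilbert spaces embed isometrically in $L_q$ as spaces of Gaussian variables, and hence so does their $\ell_q$ sum. It follows that $F$ is $1$-strongly convex with respect to $\norm\cdot_1$. We need the following regret bound.

\begin{thm}[\cite{matrices}, Corollary 4]\label{thm:regret}
Let $\W\ni0$ be a closed convex subset of a finite dimensional normed space. Let $F\ge0$ be closed and $1$-strongly convex on $\W$, with $F(0)=0$. Given $v_1,\ldots,v_n$, let $w_t$ maximize $\sum_{j<t}\ip w{v_j}-F(w)$ over $\W$. Then for all $u\in\W$,
\[
\sum_t\ip{u-w_t}{v_t}\le F(u)+\frac12\sum_t\norm{v_t}_*^2 .
\]
\end{thm}

Our learner is a margin version of the $q$-norm Perceptron \cite{gentile,matrices}, and its analysis follows standard online-to-batch lines. Given $M\ge1$ and $\eta\in(0,1]$, put $\zeta=\eta/8$ and $\W=\{w:\norm w_1\le(1+\zeta)M\}$. Generate $w_t$ as in Theorem~\ref{thm:regret} with
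\[
v_t=2\zeta I_t\psi(z_t),\qquad I_t=1\{\ip{w_t}{\psi(z_t)}<1\}.
\]
Let $\bar w=\frac1n\sum_tw_t$ and output $\hat\mu_i=\norm{\bar w_i}/(\kappa_i^2\norm{\bar w}_1)$, or any combination if $\bar w=0$. Each block of $w_t$ is a multiple of the same block of $\sum_{j<t}v_j$. A step thus requires only kernel evaluations and a convex program in $p$ variables.

\begin{lem}\label{lem:online}
Let $\tau,\delta\in(0,1)$, and suppose that some $\bar K_\mu$ is $\big(\frac\tau{1+\eta},\frac1M\big)$-kernel good. If
\[
n\ge\frac{256\br{M^2\log p+M\log(2/\delta)}}{\eta^2\tau},
\]
then, with probability at least $1-\delta$, the output $\bar K_{\hat\mu}$ is $\br{\tau,\frac8{9M}}$-kernel good.
\end{lem}
\begin{proof}
By \eqref{eq:group}, there is a $u$ with $\norm u_1\le M$ and $L(u)\le\tau/(1+\eta)$. Write $\ell_t(w)=[1-\ip w{\psi(z_t)}]_+$. Apply Theorem~\ref{thm:regret} to the comparator $(1+\zeta)u$, in the space spanned blockwise by $u$ and the $\psi(z_t)$. This gives
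\[
\sum_tI_t\ip{(1+\zeta)u-w_t}{\psi(z_t)}\le\frac{3M^2\log p}\zeta+\zeta\sum_tI_t .
\]
Now $I_t\ip u{\psi(z_t)}\ge I_t-\ell_t(u)$ and $I_t\ip{w_t}{\psi(z_t)}=I_t-\ell_t(w_t)$. The terms in $\sum_tI_t$ cancel, leaving
\[
\sum_t\ell_t(w_t)\le(1+\zeta)\sum_t\ell_t(u)+\frac{3M^2\log p}\zeta .
\]
All these losses lie in $[0,3M]$. If $X_t\in[0,b]$ are adapted with conditional means $m_t$, convexity gives $\E\exp\big(\sum_t(sX_t-(e^s-1)m_t)/b\big)\le1$ for every real $s$. Take $s=\pm\zeta$ and use $e^\zeta-1\le\zeta(1+\zeta)$ and $1-e^{-\zeta}\ge\zeta/(1+\zeta)$. With $D=3M\log(2/\delta)/\zeta$, Markov's inequality shows that, with probability at least $1-\delta$,
\[
\sum_t\ell_t(u)\le(1+\zeta)nL(u)+D,\qquad\sum_tL(w_t)\le(1+\zeta)\Big(\sum_t\ell_t(w_t)+D\Big).
\]
Combining the three inequalities with the convexity of $L$, we get
\[
L(\bar w)\le(1+\zeta)^3L(u)+\frac{8\br{M^2\log p+M\log(2/\delta)}}{\zeta n}\le\frac{1+\eta/2}{1+\eta}\,\tau+\frac{\eta\tau}4\le\tau .
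\]
In particular $\bar w\ne0$. Since $\norm{\bar w}_1\le9M/8$, the claim follows from \eqref{eq:group}.
\end{proof}

Theorem~\ref{thm:convert} supplies the factor $1+\eta$ that this lemma requires, and we obtain our main oracle inequality.

\begin{thm}\label{thm:main}
Assume \eqref{eq:oracle}. Let $\delta\in(0,1)$ and $\epsilon_1\ge0$, with $0<\epsilon_o+\epsilon_1<1$. If
\[
n\ge\frac{256\br{B^2\log p+B\log(2/\delta)}}{(1-\epsilon_o)(\epsilon_o+\epsilon_1)},
\]
then, with probability at least $1-\delta$, the learner above with $M=B$ and $\eta=\sqrt{1-\epsilon_o}$ outputs an $\br{\epsilon_o+\epsilon_1,\frac8{9B}}$-good kernel. The denominator is always at least $\epsilon_1$.
\end{thm}
\begin{proof}
We have $1-\sqrt{1-\epsilon_o}=\epsilon_o/(1+\eta)$. By Theorem~\ref{thm:convert}(a), Lemma~\ref{lem:online} applies with $\tau=\epsilon_o+\epsilon_1$. Finally, $(1-\epsilon_o)(\epsilon_o+\epsilon_1)=\epsilon_1+\epsilon_o(1-\epsilon_o-\epsilon_1)\ge\epsilon_1$.
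\end{proof}

The case $\epsilon_o+\epsilon_1\ge1$ is trivial, since the zero predictor has loss one.

The conversion also improves the data dependent goodness guarantees drawn from \cite[Theorems 4 and 7]{kar}, replacing $n^{-1/2}$ by $n^{-1}\log^3n$. The next bound is uniform in $\mu$, so it covers the $L_1$ regularized estimator as well.

\begin{thm}\label{thm:uniform}
There is an absolute constant $C$ with the following property. Let $B\ge1$ and $n\ge4$. With probability at least $1-\delta$, for every $\mu\ge0$ with $\ip\mu\kappa\le B$ and $\hat\RR_n(\mu)\le1/2$, the kernel $\bar K_\mu$ is
\[
\br{\hat\RR_n(\mu)+C\,\frac{B^2\log p\,\log^3n+B\log(2/\delta)}n,\ \frac4{5B}}\text{-kernel good.}
\]
\end{thm}
\begin{proof}
We use the following consequence of \cite[Theorem 1]{smooth}. Let a function class have worst-case Rademacher complexity $\mathfrak R_n$. Let $\phi\ge0$ have an $H$-Lipschitz derivative and be bounded by $b$ on the range of the class. Then, with probability at least $1-\delta$, every $f$ in the class satisfies
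\[
\E\phi(f)\le\tfrac65\hat\E\phi(f)+O\big(H\mathfrak R_n^2\log^3n+b\log(2/\delta)/n\big),
\]
where $\hat\E$ is the sample mean. The class $\{\ip w{\psi(\cdot)}:\norm w_1\le B\}$ has $\mathfrak R_n=O(B\sqrt{\log p/n})$ \cite{cortes}. Let $\phi(t)$ be the average of $[1-s-t]_+$ over $s\in[0,2/5]$. Then we may take $H=5/2$ and $b=2B$, and $[4/5-t]_+\le\phi(t)\le[1-t]_+$.

Diagonal pairs have loss at most one. So the risk of $\mu$ under the empirical distribution is at most $\hat\epsilon=\hat\RR_n(\mu)+1/n\le3/4$. Theorem~\ref{thm:convert}(a), applied to that distribution, gives a $w$ with $\sum_i\norm{w_i}^2/\nu_i\le B^2$ and empirical hinge loss at most $1-\sqrt{1-\hat\epsilon}\le\frac23\hat\epsilon$. Since $L(\frac54w)\le\frac54\E\phi(\ip w\psi)$ and $\frac54\cdot\frac65\cdot\frac23=1$, the claim follows from \eqref{eq:group}.
\end{proof}

\section{Lower Bounds for Learning a Kernel Combination}\label{sec:lower}
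Let $n^*$ be the least sample size for which, given any $p$ base kernels, some learner has the following guarantee. For every $\D$ satisfying \eqref{eq:oracle}, with probability at least $1-\delta$ it outputs a nonzero $\hat\mu\ge0$ such that $\bar K_{\hat\mu}$ is $(\tau,\gamma)$-kernel good. The learner may be randomized and may know all the parameters. It need not identify a predictor, so lower bounds for classification do not apply directly.

\begin{thm}\label{thm:minimax}
If $\tau<1-\sqrt{1-\epsilon_o}$, then $n^*=\infty$. Otherwise, let $\eta\in(0,1]$ and $0<\tau\le1/(1+\eta)$, suppose that one of the following two cases holds, and set
\[
M=\begin{cases}B&\text{if }(1+\eta)\br{1-\sqrt{1-\epsilon_o}}\le\tau\le\sqrt{\epsilon_o}/(1+\eta),\\[2pt]\sqrt B&\text{if }\tau\ge(1+\eta)\sqrt{\epsilon_o}.\end{cases}
\]
\begin{enumerate}
\item[(a)] If $\gamma\le8/(9M)$, then $n^*\le\big\lceil256\,(M^2\log p+M\log(2/\delta))/(\eta^2\tau)\big\rceil$.
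\item[(b)] If $\gamma>2/(\eta M)$, then $n^*=\infty$.
\item[(c)] There are an absolute constant $c>0$ and a number $p_0(\eta)$ such that, whenever $p\ge p_0(\eta)$, $4\le B\le p^{1/10}$, $\gamma\ge p^{-1/5}$ and $\delta\le1/4$,
\[
n^*\ge c\,\frac{M^2\log p+M\log(1/\delta)}\tau .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:convert} and Lemma~\ref{lem:online}.

For the other claims, take $\X=[-1,1]^p$ and $K_i(x,x')=x_ix_i'$, with $\kappa_i=1$. Let $y$ be a uniform sign and $x=y\xi$, with $\xi$ independent of $y$. Then $\psi(z)=\xi$, and only the law of $\xi$ matters. Let $\one$ be the all-ones vector. Suppose first that $\xi=\one$ with probability $\sqrt{1-\epsilon_o}$ and $\xi=0$ otherwise. Each base kernel then has risk $\epsilon_o$, while every predictor has loss at least $1-\sqrt{1-\epsilon_o}$. This proves the first sentence.

Now put $a=(1+\eta)\tau\le1$. Let $\xi$ be drawn from a distribution $Q$ with probability $a$, and let $\xi=\one$ otherwise. Call $Q$ \emph{admissible} if there is a nonempty $\theta\subseteq[p]$ such that all $\xi,\xi'$ in its support satisfy
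\[
\frac1{|\theta|}\sum_{i\in\theta}\xi_i\ge\frac1M,\qquad\frac1{|\theta|}\sum_{i\in\theta}\xi_i\xi_i'\ge\frac1{M^2}.
\]
For such a $Q$, let $\mu_o$ put weight $B/|\theta|$ on each $i\in\theta$. If $M=\sqrt B$, then $\RR(\mu_o)=0$. If $M=B$, a pair incurs loss only when both points come from $Q$, and that loss is at most one. In this case $\RR(\mu_o)\le a^2\le\epsilon_o$. Thus admissibility implies \eqref{eq:oracle}.

Let $\bar\xi$ be the mean of $Q$, and let $\nu$ be the normalized weights output by the learner. Any $w$ with $\sum_iw_i^2/\nu_i\le\gamma^{-2}$ has
\[
L(w)\ge a\br{1-\ip w{\bar\xi}}\ge a\Big(1-\gamma^{-1}\Big(\sum_i\nu_i\bar\xi_i^2\Big)^{1/2}\Big).
\]
Since $1-\tau/a\ge\eta/2$, the learner can succeed only if
\begin{equation}\label{eq:necessary}
\sum_i\nu_i\bar\xi_i^2\ge\eta^2\gamma^2/4 .
\end{equation}
The point mass at $\one/M$ is admissible, and for it \eqref{eq:necessary} reads $\gamma\le2/(\eta M)$. This proves (b). For (c) we treat the two terms separately. Below, $o(1)$ tends to zero as $p\to\infty$, at a rate depending only on $\eta$.

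\emph{The term $M^2\log p$.} Put each index in $\theta$ independently with probability $\pi=p^{-1/2}$, and let $b=2/M\le1$. Given $\theta$, draw independent vectors $\xi^1,\ldots,\xi^p\in\{\pm1\}^p$. Their coordinates are independent, with mean $b$ on $\theta$ and mean zero elsewhere. Let $Q$ be uniform on this list.

With probability $1-o(1)$ we have $|\theta|\ge\sqrt p/2$. Given such a $\theta$, consider the averages over $i\in\theta$ of $\xi_i^t$ and of $\xi_i^s\xi_i^t$ for $s\ne t$. Their means are $b$ and $b^2$. By Hoeffding's inequality, each falls below half its mean with probability at most $e^{-|\theta|b^4/8}\le e^{-p^{1/10}}$. For $s=t$ the second average equals one. Also, for $i\notin\theta$ we have $\bar\xi_i^2>p^{-1/2}$ with probability at most $2e^{-\sqrt p/2}$. A union bound shows that the event
\[
\mathcal E=\big\{Q\text{ is admissible, and }\bar\xi_i^2\le p^{-1/2}\text{ for all }i\notin\theta\big\}
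\]
has probability $1-o(1)$.

Suppose that $n\le M^2\log p/(12800a)$. Let $\omega$ record the labels, which sample points come from $Q$, the list indices they select, and the learner's coins. Then $\omega$ is independent of $(\theta,\xi^1,\ldots,\xi^p)$. Given $\omega$, the output is a function of the $h$ selected vectors. Since $\E h\le na$, we have $800b^2h\le\log p$ with probability at least $3/4$. Condition on such an $\omega$.

Let $\Lambda_i=\prod_t(1+b\xi_i^t)$, the product being over the selected vectors. Their $i$-th coordinates have joint density $1-\pi+\pi\Lambda_i$ with respect to uniform signs. By independence across coordinates, the posterior probability that $i\in\theta$ is
\[
P_i=\frac{\pi\Lambda_i}{1-\pi+\pi\Lambda_i}\le2\pi\Lambda_i .
\]
Writing $\E_0$ for expectation under uniform signs, we obtain
\[
\E P_i^{40}=\E_0\big[\pi\Lambda_iP_i^{39}\big]\le(2\pi)^{40}\,\E_0\Lambda_i^{40}\le(2\pi)^{40}\cosh(40b)^h\le(2\pi)^{40}e^{800b^2h}\le(2\pi)^{40}p .
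\]
Therefore
\[
\E\sum_{i\in\theta}\nu_i=\E\sum_i\nu_iP_i\le\E\max_iP_i\le2\pi p^{2/40}=2p^{-9/20}.
\]
On $\mathcal E$, condition \eqref{eq:necessary} requires $\sum_{i\in\theta}\nu_i\ge\eta^2p^{-2/5}/4-p^{-1/2}$. By Markov's inequality, this has probability $o(1)$. Removing the conditioning, with probability at least $3/4-o(1)$ the distribution $Q$ is admissible and the learner fails. For large $p$, some admissible $Q$ thus makes the learner fail with probability greater than $1/4$. Hence $n^*>M^2\log p/(12800a)$.

\emph{The term $M\log(1/\delta)$.} For $j\in[p]$, let $Q_j$ put mass $M/(M+1)$ on $\one/M$. Let it put mass $1/(M+1)$ on the \emph{rare} vector, which equals $+1$ in coordinate $j$ and $-1$ elsewhere. Then $Q_j$ is admissible with $\theta=\{j\}$, and $\bar\xi_i=0$ for $i\ne j$. By \eqref{eq:necessary}, success requires $\nu_j\ge\eta^2p^{-2/5}/4$, which exceeds $2/p$ for large $p$.

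The sample misses the rare vector with probability $(1-a/(M+1))^n\ge e^{-an/M}$. Given this event, the law of the sample does not depend on $j$. For some $j$, the conditional mean of $\nu_j$ is therefore at most $1/p$, and the conditional probability of failure is at least $1/2$. So we need $\delta\ge\frac12e^{-an/M}$. For $\delta\le1/4$ this gives $n^*\ge M\log(1/\delta)/(2a)$.

Since $a\le2\tau$, the two bounds together prove (c).
\end{proof}

\section{Discussion on the Scope of the Guarantees}
Our fast rates concern the goodness of the learned kernel, which is the conclusion of the oracle inequalities in \cite{kar} and the property that the second stage uses. We do not claim such a rate for the excess pairwise risk $\RR(\hat\mu)-\RR(\mu_o)$. As in \cite{kar}, the learners are tuned using the size of the oracle and the target accuracy.

The sparse oracle inequality \cite[Theorem 9]{kar} is stated with a sample size linear in $\norm{\mu_o}_1$, which may seem better than our $B^2$. However, the inequality in its proof requires that bound on $\sqrt n$. It therefore yields $n$ of order $\norm{\mu_o}_1^2\norm\kappa_\infty^2\log(p/\delta)/\epsilon_1^4$. For normalized margins the linear dependence cannot hold, as Theorem~\ref{thm:minimax}(c) shows with $\epsilon_o=\epsilon_1=1/16$, $\eta=1$ and $B=p^{1/10}$.

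We measure the difficulty of the problem by $\ip{\mu_o}\kappa$ because the $L_2$ benchmark can be met without any data. Indeed, let $u_i=\mu_{o,i}\kappa_i^2\,\E\psi_i(z)$, so that $L(u)\le\epsilon_o$ by Jensen's inequality. The fixed combination $\mu=\kappa$ has $\nu_i=\kappa_i^4/\norm\kappa_2^2$, and so $\sum_i\norm{u_i}^2/\nu_i\le\norm{\mu_o}_2^2\norm\kappa_2^2$. By \eqref{eq:group}, $\bar K_\kappa$ is $(\epsilon_o,1/(\norm{\mu_o}_2\norm\kappa_2))$-kernel good. The $L_2$ case of Theorem~\ref{thm:erm} should thus be read as a guarantee for that particular estimator. The margin $\Omega(1/B)$ can be larger by a factor of order $\sqrt p$, and Theorem~\ref{thm:minimax} shows that it does require learning.

Finally, \cite{kar} asks whether the algorithms can be modified to accept a promise of kernel goodness. The learner of Lemma~\ref{lem:online} accepts one, but it trains on single examples in the manner of one-stage methods. Among methods that minimize the pairwise risk, the $L_q$ regularized estimator has optimal sample complexity at constant confidence for $\epsilon_o\le\tau\le\sqrt{\epsilon_o}/2$, in the range of Theorem~\ref{thm:minimax}(c). We do not know whether such a method also attains the optimal rate for $\tau>\sqrt{\epsilon_o}$. The exact behavior near the two thresholds, and for $p$ small compared with $B$, also remains open.

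\end{document}
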